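\documentclass[11pt,reqno]{amsart}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[round,authoryear]{natbib}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newcommand{\ec}{\varepsilon_{\mathrm{crit}}}
\newcommand{\ea}{\varepsilon_{\mathrm{act}}}
\newcommand{\emn}{\varepsilon_{\mathrm{mean}}}
\newcommand{\Qm}{\widehat Q_{\max}}
\newcommand{\RQ}{R_{\widehat Q}}
\newcommand{\ball}{\mathfrak B(\mathrm R)}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\op}{op}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title[Geometric convergence of Soft Actor-Critic]{Geometric last-iterate convergence of Mirror-Descent Soft Actor-Critic}
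\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Soft actor-critic, policy mirror descent, entropy regularisation, gradient domination}

\begin{document}

\begin{abstract}
Soft Actor-Critic (SAC) moves a squashed Gaussian actor by one gradient step towards a target policy built from the critic. For a mirror-descent target, Zorba and Valko proved an $\mathcal O(N^{-1/5})$ best-iterate rate under a concentrability assumption, up to the critic error and the square root of an actor approximation error. We show that, with constant step sizes on separated timescales, the last iterate of the same algorithm converges geometrically, and that concentrability is not needed. Apart from the unavoidable cost of fixing the covariance, the error floor is the square of the critic error plus the first power of a smaller actor error, which can vanish. Both exponents are optimal, and so is the curvature threshold imposed on the critic. The result also covers the classical Gibbs target.
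\end{abstract}

\maketitle

\section{Introduction}

Reinforcement learning with continuous actions commonly alternates between estimating a $Q$-function and improving a parametrised policy. In the entropy-regularised setting the improved policy has an explicit density up to normalisation. Soft Actor-Critic \citep{haarnoja} treats that density as a target and fits a $\tanh$-squashed Gaussian to it by gradient steps on a reverse Kullback--Leibler (KL) divergence. The target may be the Gibbs measure of the latest critic, or it may come from policy mirror descent \citep{tomar}.

Because the fit is never completed, convergence theory in policy space does not apply directly. \citet{ZV} formalised the one-step scheme with a fixed covariance, a linear mean, a replay distribution and a critic oracle. They found a curvature condition on the critic that makes the actor objective strongly convex. Their main result (Theorem~3 there) assumes in addition that the optimal occupancy measure has a square-integrable density with respect to the initial law $\rho$. It states that, for a mirror-descent step $\lambda\asymp N^{-4/5}$,
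\begin{equation}\label{eq:ZV}
\min_{0\le r<N}V_\tau^{\pi_{w^r}}(\rho)-V_\tau^*(\rho)
\le C\Big(N^{-\frac15}+\ec+\frac1N\sum_{k=0}^{N-1}(\ea^k)^{\frac12}\Big).
\end{equation}
Here $\ec$ is the critic error and $\ea^k$ is the smallest KL divergence from an actor to the $k$th target. For the Gibbs target their tracking bound does not tend to zero.

In this work we improve every term on the right of \eqref{eq:ZV}. The last term needs particular attention. A squashed Gaussian never equals a target, and $\ea^k$ is bounded below by a positive constant (Lemma~\ref{lem:errors}). So a faster rate with the same floor would not show that the algorithm converges, even in a tabular problem with an exact critic. We therefore separate off the best value $V_\Sigma^*$ attainable by squashed Gaussians of the given covariance $\Sigma$, and prove
\begin{equation}\label{eq:intro}
V_\tau^{\pi_{w^N}}(\rho)-V_\tau^*(\rho)
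\le \big(V_\Sigma^*(\rho)-V_\tau^*(\rho)\big)+C\big(e^{-\eta N}+\ec^2+\emn(N)\big).
\end{equation}
Every actor pays the first bracket, so it is at most the right side of \eqref{eq:ZV}. The term $\emn(N)$ is a weighted sum, of total weight at most two, of errors $\emn^k<\ea^k$ that measure only the misfit of the linear mean.

\section{Related works}

The closest work is \citet{ZV}. We use its algorithm, its assumptions and its convexity calculation, and we know of no better bound than \eqref{eq:ZV} for this scheme. Two other lines of research are relevant.

\textbf{Entropy regularised RL.}
Geometric convergence of regularised policy mirror descent is known in tabular problems \citep{cen,lan}, and its continuous-time analogue is known in Polish spaces \citep{kerimkulov}. \citet{vieillard} emphasised that the KL penalty averages past critics. \citet{julan} introduced policy dual averaging, which minimises such an average state by state, and proved linear convergence when the advantage is convex in the action. \citet{gao} add an actor to that method. The auxiliary sequence $u_n$ in our proofs is of dual-averaging type, but SAC never computes or evaluates it.

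\textbf{Actor-critic analysis and gradient domination.}
Regularised actor-critic methods with learned critics are analysed by \citet{labbi} in the tabular case and by \citet{ZSS} for policy-space updates. Polyak--{\L}ojasiewicz inequalities for parametrised policies appear in \citet{bhandari}, in \citet{chenhu} for finite horizons, and in \citet{chensiska} for log-linear policies. The rates of \citet{bhandari} involve a concentrability coefficient, and our $\emn$ is an instance of their idea of approximate closure under policy improvement. We also use three standard devices: the performance difference identity \citep{kakade}, change of measure in Hellinger distance (see \citealp{foster}), and the tracking of a moving strongly convex objective \citep{mokhtari}.

\section{Contributions}

\begin{itemize}
\item We prove a gradient domination inequality for squashed Gaussian policies under their own occupancy measure, with no concentrability coefficient (Theorem~\ref{thm:PL}).
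\item We prove \eqref{eq:intro} for the unmodified algorithm. It holds for the mirror-descent target when either step size is small relative to the other, and for the Gibbs target when the actor step is small (Theorem~\ref{thm:main}).
\item Under the concentrability assumption of \citet{ZV} and with a small actor step, we give a second geometric bound. Its constants are polynomial, and its coefficient of $\ea^{1/2}$ is smaller than theirs (Theorem~\ref{thm:explicit}).
\item We show that the error exponents, the order of the rate and the curvature threshold in Theorem~\ref{thm:main} cannot be improved (Theorem~\ref{thm:sharp}).
\end{itemize}

\section{Entropy Regularised MDPs}

Let $(S,A,P,c,\gamma)$ be a Markov decision process with Polish state space $S$, actions $A=(-1,1)^M$, transition kernel $P$, measurable cost $|c|\le c_{\max}$ and discount $\gamma\in(0,1)$. Let $\Lambda$ be the uniform law on $A$, and fix $\tau>0$ and $\rho\in\mathcal P(S)$. For a policy $\pi$, put
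\begin{align*}
V_\tau^\pi(s)&=\E_s^\pi\sum_{t\ge0}\gamma^t\big(c(s_t,a_t)+\tau\KL(\pi(\cdot|s_t)|\Lambda)\big),\\
Q_\tau^\pi(s,a)&=c(s,a)+\gamma\int_SV_\tau^\pi(s')P(ds'|s,a).
\end{align*}
We write $V(\rho)=\int V\,d\rho$. The state kernel under $\pi$ is $P_\pi$, and the occupancy measure is $d_\rho^\pi=(1-\gamma)\sum_{t\ge0}\gamma^t\rho P_\pi^t$. The optimal value $V_\tau^*$ is bounded and is attained by a policy $\pi^*$ with bounded log-density \citep[Appendix~B]{kerimkulov}.

\section{Soft Actor Critic and Mirror Descent}

Let $\widehat Q^0,\widehat Q^1,\dots$ be the critics and let $\pi^0=\Lambda$. The mirror-descent target with step $\lambda$ has density $\pi^{n+1}\propto(\pi^n)^{1-\tau\lambda}e^{-\lambda\widehat Q^n}$. The Gibbs target has density $\pi^{n+1}\propto e^{-\widehat Q^n/\tau}$. We treat both at once by writing
\begin{equation}\label{eq:target}
\frac{d\pi^n}{d\Lambda}(s,a)\propto e^{-\overline Q^n(s,a)/\tau},\qquad
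\overline Q^0=0,\qquad \overline Q^{n+1}=(1-\alpha)\overline Q^n+\alpha\widehat Q^n,
\end{equation}
where $\alpha=\tau\lambda$ for mirror descent and $\alpha=1$ for the Gibbs target.

\section{Policy Class}

Fix $\Sigma=\diag(\sigma_1^2,\dots,\sigma_M^2)$ with $\sigma:=\min_i\sigma_i>0$. For $m\in\R^M$ let
\[
\nu_m=(\tanh)_\#\mathcal N(m,\Sigma),\qquad \psi(m)=\KL(\nu_m|\Lambda).
\]
A \emph{mean function} is a bounded measurable map $u:S\to\R^M$. It defines the policy $s\mapsto\nu_{u(s)}$, whose value function, $Q$-function, state kernel and occupancy measure we denote by $V^u$, $Q^u$, $P_u$ and $d^u$.

\begin{definition}[Actors and the best Gaussian value]
Let $x:S\to\R^{d\times M}$ be measurable with $|x(s)|_{\op}\le1$, and let $\ball\subset\R^d$ be the closed centred ball of radius $\mathrm R$. For $w\in\ball$, the actor $\pi_w$ is the policy with mean function $x(s)^\top w$. We set $V_\Sigma^*(s)=\inf_uV^u(s)$, where $u$ ranges over all mean functions, linear or not.
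\end{definition}

Thus $V_\tau^*\le V_\Sigma^*\le V_\tau^{\pi_w}$ for every $w$.

\section{Algorithm}

Fix a replay parameter $\chi>0$ and put $\beta=\chi\lambda$ and $\rho_0=\rho$. The actor objective is
\[
J_n(w)=\int_S\KL(\pi_w(\cdot|s)|\pi^n(\cdot|s))\,\rho_n(ds).
\]
Algorithm~\ref{alg} is that of \citet{ZV}, started at any $w^0\in\ball$. For the Gibbs target, $\lambda$ enters only through $\beta$.

\begin{algorithm}[h]
\caption{Projected actor update}\label{alg}
\begin{algorithmic}[1]
\For{$n=0,1,2,\dots$}
\State Receive $\widehat Q^n$ and form $\pi^{n+1}$ by \eqref{eq:target}
\State $\rho_{n+1}=(1-\beta)\rho_n+\beta\,d_\rho^{\pi_{w^n}}$
\State $w^{n+1}=\mathcal P_{\ball}\big(w^n-h\nabla J_{n+1}(w^n)\big)$
\EndFor
\end{algorithmic}
\end{algorithm}

The following three assumptions are among the hypotheses of \eqref{eq:ZV}.

\begin{assumption}[$Q$-function oracle]\label{as:oracle}
Each $\widehat Q^n$ is measurable, is $C^2$ in $a$, and satisfies $|\widehat Q^n|_\infty\le\Qm$ and $|\widehat Q^n-Q_\tau^{\pi_{w^n}}|_\infty\le\ec$.
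\end{assumption}

\begin{assumption}[Features]\label{as:features}
$\lambda_P:=\lambda_{\min}\big(\int_Sx(s)x(s)^\top\rho(ds)\big)>0$.
\end{assumption}

\begin{assumption}[Curvature]\label{as:curv}
Let $D(a)=\diag(1-a_i^2)$ and
\[
\mathcal Tf=D^{\frac12}(\nabla_a^2f)D^{\frac12}-2\diag(a_i\partial_{a_i}f).
\]
There is $\RQ<2\tau$ such that $|\mathcal T(\widehat Q^n(s,\cdot))(a)|_{\op}\le\RQ$ for all $n,s,a$.
\end{assumption}

The remaining hypothesis of \eqref{eq:ZV} is
\begin{equation}\label{eq:conc}
\big|\,d d_\rho^{\pi^*}/d\rho\,\big|_{L^2(\rho)}\le A_2<\infty.
\end{equation}
We use it only in Theorem~\ref{thm:explicit}. Elsewhere $d_\rho^{\pi^*}$ need not even be absolutely continuous with respect to $\rho$.

With $\Phi$ the standard normal distribution function, put
\[
L=2+\frac{\RQ}\tau,\qquad
\kappa=(1-\gamma)\Big(2-\frac{\RQ}\tau\Big)\lambda_P\,(2\Phi(1)-1)\min_i\big(1-\tanh^2(\mathrm R+\sigma_i)\big).
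\]
Throughout, $0<h<1/L$ and $0<\lambda\le\vartheta:=\min\{1/\tau,1/\chi\}$. We call a constant \emph{structural} if it depends only on
\[
\gamma,\ \tau,\ \chi,\ M,\ \Sigma,\ \mathrm R,\ c_{\max},\ \Qm,\ \RQ,\ \lambda_P.
\]
In particular, structural constants do not depend on $h,\lambda,N,\ec,S$ or $P$.

\section{Main results}

We begin by removing from the actor error the part that no choice of mean can affect.

\begin{definition}[Mean approximation error]
Let $\ea^n=\min_{w\in\ball}J_n(w)$ and
\[
\emn^n=\ea^n-\int_S\inf_{m\in\R^M}\KL(\nu_m|\pi^n(\cdot|s))\,\rho_n(ds).
\]
\end{definition}

\begin{lemma}\label{lem:errors}
Let Assumptions~\ref{as:oracle} and~\ref{as:curv} hold.
\begin{enumerate}
\item[(i)] There is a structural $c_\star>0$ such that $0\le\emn^n\le\ea^n-c_\star$ for all $n$.
\item[(ii)] If $S$ is finite, $x(s)=e_s\otimes I_M$, $\max_i\sigma_i\le\frac14$ and $\mathrm R\ge\sqrt{|S|M}$, then $\emn^n=0$ for all $n$.
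\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:aux}. The actor used in the experiments of \citet{ZV} is of the form in (ii).

For a bounded measurable $Q$, define the one-step objective
\[
g[Q](s,m)=\int_AQ(s,a)\,\nu_m(da)+\tau\psi(m).
\]
Call $Q$ \emph{admissible} if it is $C^2$ in $a$, $|Q|_\infty\le\Qm$ and $|\mathcal TQ|_{\op}\le\RQ$ everywhere. Let
\[
Q_{\max}=\max\Big\{\Qm,\frac{c_{\max}+\tau\psi(0)}{1-\gamma}\Big\}.
\]
Let $\mathcal K\subset\R^M$ be the smallest closed centred ball, of radius $\overline{\mathrm R}\ge\mathrm R$, that contains the bounded set $\{\psi\le\psi(0)+2Q_{\max}/\tau\}$. Let $\mathcal U$ be the set of $\mathcal K$-valued mean functions. By Lemma~\ref{lem:opt} below, some $u_\star\in\mathcal U$ attains $V_\Sigma^*$ at every state.

\begin{theorem}[On-policy gradient domination]\label{thm:PL}
Let $\RQ<2\tau$. There is a structural $C$ such that, for every $u\in\mathcal U$ and every admissible $Q$,
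\[
V^u(\rho)-V_\Sigma^*(\rho)+\int_S|u-u_\star|^2\,d^u(ds)
\le C\Big(\int_S\big|\nabla_mg[Q](s,u(s))\big|^2d^u(ds)+|Q-Q^u|_\infty^2\Big).
\]
\end{theorem}
The proof is in Appendix~\ref{app:PL}.

The usual argument bounds the value gap by the squared gradient under $d^{u_\star}$, and then pays a density ratio to return to $d^u$. We change measure one step at a time instead. Strong convexity makes the cost of doing so quadratic in $V^u-V_\Sigma^*$. Where this difference is small, the cost is absorbed. Where it is large, discounting forces a large gradient within a bounded number of steps, and over that many steps Gaussian policies have comparable laws. Theorem~\ref{thm:PL} suits SAC because the replay law is built from on-policy occupancies.

\begin{theorem}[Geometric last-iterate convergence]\label{thm:main}
Let Assumptions~\ref{as:oracle}--\ref{as:curv} hold. There are structural constants $c_0,c_1\in(0,1)$ and $C$ with the following property. Suppose that either
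\begin{enumerate}
\item[(a)] the target is the mirror-descent target and $\lambda\le c_0h$, or
\item[(b)] the target is the mirror-descent or the Gibbs target, and $h\le c_0\lambda$.
\end{enumerate}
Let $\eta=c_1\min\{h,\lambda\}$. Then for every $N\ge0$,
\[
0\le V_\tau^{\pi_{w^N}}(\rho)-V_\Sigma^*(\rho)\le C\big(e^{-\eta N}+\ec^2+\emn(N)\big),
\]
where $\emn(N)=\emn^N+\eta\sum_{k=0}^{N-1}(1-\eta)^{N-1-k}\emn^k$.
\end{theorem}
The proof is in Appendix~\ref{app:main}.

The floor is thus reached to accuracy $\delta$ in $\mathcal O(\log(1/\delta))$ iterations, against $\mathcal O(\delta^{-5})$ in \eqref{eq:ZV}, and the step sizes do not depend on $N$. With an exact critic and the actor of Lemma~\ref{lem:errors}(ii), the values converge to $V_\Sigma^*(\rho)$ exactly. By (b) this is also true of the Gibbs target. So the non-vanishing term in \citet[Corollary~1]{ZV} is no obstruction to convergence when the actor is slower than the replay.

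Since $C$ does not depend on $\lambda$, we can also compare with \eqref{eq:ZV} using its own averaging and its own schedule.

\begin{corollary}\label{cor}
Under the hypotheses of Theorem~\ref{thm:main} there is a structural $C$ such that, for all $N\ge1$,
\[
\min_{0\le r<N}V_\tau^{\pi_{w^r}}(\rho)-V_\Sigma^*(\rho)\le C\Big(e^{-\eta N/2}+\ec^2+\frac1N\sum_{k=0}^{N-1}\emn^k\Big).
\]
For any fixed $h<1/L$ and the mirror-descent step $\lambda=\vartheta/(2N^{4/5})$ of \citet{ZV}, case (a) applies for all large $N$, and $\eta N=c_1\vartheta N^{1/5}/2$.
\end{corollary}
The proof is in Appendix~\ref{app:aux}.

The constant we obtain in Theorem~\ref{thm:PL}, and hence those in Theorem~\ref{thm:main}, can be exponential in a power of $(1-\gamma)^{-1}$ and $\sigma^{-1}$. Under \eqref{eq:conc} we can bypass Theorem~\ref{thm:PL}, at the price of returning to $\ea^{1/2}$. By Lemma~\ref{lem:errors}(i), such a bound is informative only through the coefficient of that term, so we give the coefficient explicitly. Let $M_J=\max_{|m|\le\mathrm R}\psi(m)+2\Qm/\tau$.

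\begin{theorem}[Polynomial constants]\label{thm:explicit}
Let Assumptions~\ref{as:oracle}--\ref{as:curv} and \eqref{eq:conc} hold, and let $t\in(0,1]$. There are $c_0,c_1\in(0,1)$ and $C$ such that, for either target, $h\le c_0\lambda$, $\eta=c_1h$ and all $N\ge1$,
\[
V_\tau^{\pi_{w^N}}(\rho)-V_\tau^*(\rho)\le C\big(e^{-\eta N}+\ec^2\big)
+\frac{(1+t)A_2\tau\sqrt{M_J}}{(1-\gamma)^{3/2}}\;\eta\sum_{k=1}^N(1-\eta)^{N-k}(\ea^k)^{\frac12}.
\]
The numbers $c_0^{-1},c_1^{-1},C$ are bounded by a polynomial in $t^{-1}$, $(1-\gamma)^{-1}$, $\tau^{\pm1}$, $\chi^{-1}$, $M$, $\sigma^{-1}$, $\max_i\sigma_i$, $\mathrm R$, $c_{\max}$, $\Qm$ and $\kappa^{-1}$.
\end{theorem}
The proof is in Appendix~\ref{app:explicit}.

The corresponding coefficient in the proof of \eqref{eq:ZV} is at least $A_2(\tau\sqrt{M_J}+3\sqrt2\,\Qm)(1-\gamma)^{-3/2}$, which exceeds ours for small $t$. We close with lower bounds.

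\begin{theorem}[Sharpness]\label{thm:sharp}
Write $\mathrm{gap}_N=V_\tau^{\pi_{w^N}}(\rho)-V_\Sigma^*(\rho)$. The following hold for all step sizes.
\begin{enumerate}
\item[(i)] For all small $b,\varepsilon\ge0$ there is an instance of Assumptions~\ref{as:oracle}--\ref{as:curv} with $\ec=\varepsilon$ and $\sup_n\emn^n\le Cb^2$ in which, for either target, $\liminf_N\mathrm{gap}_N\ge(\varepsilon^2+b^2)/C$. Neither $C$ nor the structural parameters depend on $b$ or $\varepsilon$.
\item[(ii)] There is an instance of Assumptions~\ref{as:oracle}--\ref{as:curv} with $\ec=0$ and $\emn^n=0$ for all $n$ in which the mirror-descent target gives $\mathrm{gap}_N\ge\max\{1-\tau\lambda,1-hL\}^{2N}/C$.
\item[(iii)] If Assumption~\ref{as:curv} is relaxed to allow any given $\RQ>2\tau$, there is an instance with $\ec=0$ and $\emn^n=0$ for all $n$ in which, for either target, $\mathrm{gap}_N=\mathrm{gap}_0>0$ for all $N$.
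\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:sharp}.

\section{Conclusion and limitations}

Under the curvature condition, one projected actor step per critic gives geometric convergence to the best value available at a fixed covariance, up to an error floor of optimal order. Slowing the target is one way to obtain this, and slowing the actor is another.

Theorem~\ref{thm:main} leaves open the range $c_0h<\lambda<h/c_0$, and we do not claim that its constants are optimal. As in \citet{ZV}, the gradients are population gradients, the covariance is not learned, and the critic is an oracle.

\appendix

\section{Notation}

We write $|\cdot|$ for the Euclidean norm, $|f|_\infty$ for the supremum norm, and $\|f\|_p=(\int|f|^2dp)^{1/2}$ for a probability measure $p$. The letter $C$ denotes a structural constant that may change between occurrences, and $X\lesssim Y$ means $X\le CY$. The vector $\mathsf Z$ is standard Gaussian.

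For a function $g(s,m)$ and a mean function $u$, we write $g(u)$ and $\nabla g(u)$ for $s\mapsto g(s,u(s))$ and $s\mapsto\nabla_mg(s,u(s))$. We abbreviate
\[
g^u=g[Q^u],\qquad \widehat g_n=g[\widehat Q^n],\qquad G_n=g[\overline Q^n],\qquad m_n=x^\top w^n,\qquad d_n=d^{m_n},
\]
and also $d_\star=d^{u_\star}$ and $P_\star=P_{u_\star}$. The minimiser of $J_n$ on $\ball$ is $w_*^n$.

The Hellinger metric is defined by $\He(p,q)^2=\int(\sqrt{dp}-\sqrt{dq})^2$. Its square is jointly convex and is at most $\KL(p|q)$. Moreover $\int|dp-dq|\le2\He(p,q)$. The triangle inequality in $L^2$ gives
\begin{equation}\label{eq:change}
\|f\|_p\le\|f\|_q+|f|_\infty\He(p,q).
\end{equation}
By convexity of the square, for $\theta\in(0,1]$ and $y,y'\ge0$,
\begin{equation}\label{eq:elem}
(1-\theta)^2(y+y')^2\le(1-\theta)y^2+y'^2/\theta.
\end{equation}

\section{Background}

Since $\tanh$ is a bijection, divergences between the $\nu_m$ equal those between the underlying Gaussians. Hence
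\begin{equation}\label{eq:gauss}
\KL(\nu_m|\nu_{m'})\le\frac{|m-m'|^2}{2\sigma^2},\qquad
\int\Big(\frac{d\nu_{m'}}{d\nu_m}\Big)^2d\nu_m\le e^{|m-m'|^2/\sigma^2}.
\end{equation}
For bounded measurable $f$, differentiating the Gaussian density gives
\begin{equation}\label{eq:score}
\Big|\nabla_m\int f\,d\nu_m\Big|\le\frac{\|f\|_{\nu_m}}{\sigma},\qquad
\Big|\nabla_m^2\int f\,d\nu_m\Big|_{\op}\le\frac{2|f|_\infty}{\sigma^2}.
\end{equation}
A change of variables gives
\[
\psi(m)=M\log2-\tfrac12\log\det(2\pi e\Sigma)+2\sum_i\E\log\cosh(m_i+\sigma_i\mathsf Z_i).
\]
So $|\nabla\psi|\le2\sqrt M$, and $\nabla^2\psi(m)=2\int D\,d\nu_m$ satisfies $0\prec\nabla^2\psi\preceq2I$. From $|y|-1\le\log\cosh y\le|y|$ we see that $\psi$ is coercive and that $\overline{\mathrm R}\le\mathrm R+M+\sum_i\sigma_i+Q_{\max}/\tau$.

If $|Q|_\infty\le Q_{\max}$, comparison with $m=0$ shows that $g[Q](s,\cdot)$ attains its minimum over $\R^M$ in $\mathcal K$. A minimiser can be chosen measurably in $s$. Indeed, this is true of any function that is measurable in $s$ and continuous on a compact metric space of actions \citep[Theorem~18.19]{AB}.

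The convexity statements in the next lemma are the calculation behind \citet[Theorem~2]{ZV}.

\begin{lemma}[Convexity]\label{lem:convex}
Let Assumptions~\ref{as:oracle}--\ref{as:curv} hold. There is a structural $\mu>0$ such that, for every admissible $Q$ and every $s$, the function $g[Q](s,\cdot)$ is strictly convex and $\tau L$-smooth on $\R^M$, and $\mu$-strongly convex on $\mathcal K$. Every $\overline Q^n$ is admissible. Every $J_n$ is $L$-smooth and $\kappa$-strongly convex on $\ball$, and
\begin{equation}\label{eq:contract}
|w^{n+1}-w_*^{n+1}|\le(1-h\kappa)|w^n-w_*^{n+1}|.
\end{equation}
\end{lemma}

\begin{proof}
With $a=\tanh y$, the chain rule gives $\nabla_y^2[Q(s,\tanh y)]=D^{1/2}(\mathcal TQ)D^{1/2}$. This matrix lies between $-\RQ D(a)$ and $\RQ D(a)$. A bounded function on $\R^M$ with bounded Hessian has bounded gradient, so we may differentiate $\E\,Q(s,\tanh(m+\Sigma^{1/2}\mathsf Z))$ twice under the expectation. We obtain
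\[
(\tau-\RQ/2)\nabla^2\psi\preceq\nabla_m^2g[Q]\preceq(\tau+\RQ/2)\nabla^2\psi.
\]
This proves the first claim, using only $\RQ<2\tau$. The admissible functions form a convex set containing $0$ and all $\widehat Q^n$, which proves the second.

By \eqref{eq:target},
\begin{equation}\label{eq:KLG}
\tau\KL(\nu_m|\pi^n(\cdot|s))-G_n(s,m)\quad\text{does not depend on }m.
\end{equation}
Hence $\tau\nabla^2J_n(w)=\int x\,\nabla^2G_n(x^\top w)\,x^\top d\rho_n\preceq\tau LI$. For $|m|\le\mathrm R$, restricting to $|\mathsf Z_i|\le1$ bounds the $i$th entry of the diagonal matrix $\nabla^2\psi(m)$ below by $2(2\Phi(1)-1)(1-\tanh^2(\mathrm R+\sigma_i))$. Every occupancy measure dominates $(1-\gamma)\rho$, so $\rho_n\ge(1-\gamma)\rho$. Therefore $\nabla^2J_n\succeq\kappa I$ on $\ball$. The map $w\mapsto\mathcal P_{\ball}(w-h\nabla J_{n+1}(w))$ is then a $(1-h\kappa)$-contraction of $\ball$, and it fixes $w_*^{n+1}$.
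\end{proof}

Let $u_n(s)$ be the minimiser of $G_n(s,\cdot)$. Then $u_n\in\mathcal U$ and $\nabla G_n(u_n)=0$. Put $v_n=u_n-x^\top w_*^n$. By \eqref{eq:KLG} and strong convexity,
\begin{equation}\label{eq:F}
F_n:=\|v_n\|_{\rho_n}^2\le\frac2\mu\int\big(G_n(x^\top w_*^n)-G_n(u_n)\big)d\rho_n=\frac{2\tau}\mu\,\emn^n.
\end{equation}

\begin{lemma}[Optimal mean]\label{lem:opt}
There is $u_\star\in\mathcal U$ with $V^{u_\star}=V_\Sigma^*$ and $\nabla g^{u_\star}(u_\star)=0$.
\end{lemma}

\begin{proof}
The map $V\mapsto\inf_mg[c+\gamma PV](\cdot,m)$ is a $\gamma$-contraction on bounded measurable functions; measurability holds because the infimum may be taken over rational $m$. Since $\psi\ge0$, its fixed point $V$ and the function $Q=c+\gamma PV$ are bounded by $(c_{\max}+\tau\psi(0))/(1-\gamma)\le Q_{\max}$. Let $u_\star\in\mathcal U$ minimise $g[Q]$ over $\R^M$ at each state. Then $V$ solves the Bellman equation of $u_\star$, so $V=V^{u_\star}$, $Q=Q^{u_\star}$ and $\nabla g^{u_\star}(u_\star)=0$. For any mean function $u$ we have $V\le g[c+\gamma PV](u)$, and iterating gives $V\le V^u$.
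\end{proof}

Subtracting two Bellman equations gives
\begin{equation}\label{eq:pd}
V^v-V^u=\gamma P_v(V^v-V^u)+g^u(v)-g^u(u).
\end{equation}
The balance equation $d^v=(1-\gamma)\rho+\gamma d^vP_v$ then yields
\begin{equation}\label{eq:pdint}
(1-\gamma)\big(V^v(\rho)-V^u(\rho)\big)=\int\big(g^u(v)-g^u(u)\big)\,d^v(ds).
\end{equation}
With Jensen's inequality it also yields
\begin{equation}\label{eq:res}
\gamma\int P_v(f^2)\,d^v(ds)\le\|f\|_{d^v}^2,\qquad \|\gamma P_vf\|_{d^v}\le\sqrt\gamma\,\|f\|_{d^v}.
\end{equation}

\begin{lemma}[Comparison of means]\label{lem:compare}
For $u,v\in\mathcal U$:
\begin{enumerate}
\item[(i)] $\He(d^u,d^v)\lesssim\|u-v\|_{d^u}$ and $\|u-v\|_{d^v}\lesssim\|u-v\|_{d^u}$;
\item[(ii)] $|V^v-V^u|_\infty\lesssim|u-v|_\infty$ and $\|V^v-V^u\|_{d^v}\lesssim\|u-v\|_{d^v}$;
\item[(iii)] $V^v(\rho)-V_\Sigma^*(\rho)\lesssim\|v-u_\star\|_{d_\star}^2$.
\end{enumerate}
\end{lemma}

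\begin{proof}
(i) Let $k(s)=\KL(\nu_{u(s)}|\nu_{v(s)})$. The chain rule and data processing give $\KL(\rho P_u^t|\rho P_v^t)\le\sum_{j<t}\int k\,d(\rho P_u^j)$. By joint convexity,
\[
\He(d^u,d^v)^2\le\KL(d^u|d^v)\le\frac\gamma{1-\gamma}\int k\,d^u(ds).
\]
Now \eqref{eq:gauss} gives the first bound, and \eqref{eq:change} gives the second.

(ii) We have $|Q^u|_\infty\le(c_{\max}+\tau\max_{\mathcal K}\psi)/(1-\gamma)$. By \eqref{eq:score}, the first two derivatives of $g^u$ in $m$ are bounded by a structural constant. So $|g^u(v)-g^u(u)|\lesssim|u-v|$ pointwise. Take the supremum norm in \eqref{eq:pd} for the first bound. Take the $L^2(d^v)$ norm and use \eqref{eq:res} for the second.

(iii) By Lemma~\ref{lem:opt}, $g^{u_\star}(v)-g^{u_\star}(u_\star)\lesssim|v-u_\star|^2$. Apply \eqref{eq:pdint} and then (i).
\end{proof}

The constants in Lemma~\ref{lem:compare} do not involve $\mu$. They are polynomially bounded in the quantities listed in Theorem~\ref{thm:explicit}.

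\section{Proof of Theorem \ref{thm:PL}}\label{app:PL}

\begin{proof}
Write $\|\cdot\|=\|\cdot\|_{d^u}$, and define the non-negative functions
\[
\delta=V^u-V_\Sigma^*,\qquad \Delta=|u-u_\star|,\qquad r=|\nabla g[Q](u)|+\sigma^{-1}|Q-Q^u|_\infty.
\]
We have $\Delta\le2\overline{\mathrm R}$, and $\delta,r\le\bar\delta$ for a structural $\bar\delta$. It suffices to show that $\delta(\rho)+\|\Delta\|^2\lesssim\|r\|^2$.

The function $g[Q]$ is $\mu$-strongly convex on $\mathcal K$. By \eqref{eq:score}, $g^u-g[Q]$ is $\sigma^{-1}|Q-Q^u|_\infty$-Lipschitz in $m$. Hence $g^u(u)-g^u(u_\star)\le r\Delta-\frac\mu2\Delta^2$, and \eqref{eq:pd} with $v=u_\star$ gives
\begin{equation}\label{eq:PL1}
\delta+\tfrac\mu2\Delta^2\le\gamma P_\star\delta+r\Delta.
\end{equation}
Let $K=\exp(4\overline{\mathrm R}^2/\sigma^2)$. By \eqref{eq:gauss}, the ratio $d\nu_{u_\star(s)}/d\nu_{u(s)}$ has second moment at most $K$ under $\nu_{u(s)}$. Its variance is at most $e^{\Delta^2/\sigma^2}-1\le K\Delta^2/\sigma^2$. The Cauchy--Schwarz inequality therefore gives, for bounded $f$,
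\begin{equation}\label{eq:PL2}
(P_\star f)^2\le KP_u(f^2),\qquad (P_\star f-P_uf)^2\le K\sigma^{-2}\Delta^2P_u(f^2).
\end{equation}

\emph{Step 1: a bound with a quadratic remainder.}
Insert the second inequality of \eqref{eq:PL2} into \eqref{eq:PL1}. Then use $y\Delta\le\frac\mu4\Delta^2+y^2/\mu$ with $y=r+(K\sigma^{-2}\gamma P_u(\delta^2))^{1/2}$. With $K'=2K/(\mu\sigma^2)$, this gives
\begin{equation}\label{eq:PL3}
\delta+\tfrac\mu4\Delta^2\le\gamma P_u\delta+\tfrac2\mu r^2+K'\gamma P_u(\delta^2).
\end{equation}
Drop $\Delta^2$, take norms and use \eqref{eq:res} to obtain
\begin{equation}\label{eq:PL4}
(1-\sqrt\gamma)\|\delta\|\le\tfrac2\mu\bar\delta\,\|r\|+K'\|\delta^2\|.
\end{equation}

\emph{Step 2: absorbing the remainder.}
Choose a structural integer $H\ge1$ with $K'\gamma^H\bar\delta\le(1-\sqrt\gamma)/2$. By \eqref{eq:PL1}, $\delta\le\gamma P_\star\delta+2\overline{\mathrm R}r$. Iterating $H$ times gives
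\[
\delta\le\phi+\gamma^H\bar\delta,\qquad\text{where }\phi=2\overline{\mathrm R}\sum_{t<H}(\gamma P_\star)^tr.
\]
The first inequalities of \eqref{eq:PL2} and \eqref{eq:res} give $\|\gamma P_\star f\|\le\sqrt K\|f\|$. So $\|\phi\|\le2\overline{\mathrm R}HK^{H/2}\|r\|$. Since $\delta^2\le\bar\delta\phi+\gamma^H\bar\delta\,\delta$ pointwise,
\[
K'\|\delta^2\|\le C\|r\|+\tfrac12(1-\sqrt\gamma)\|\delta\|.
\]
Together with \eqref{eq:PL4}, this proves $\|\delta\|\lesssim\|r\|$.

\emph{Step 3: conclusion.}
Integrate \eqref{eq:PL3} against $d^u$. The balance equation and \eqref{eq:res} give
\[
(1-\gamma)\delta(\rho)+\tfrac\mu4\|\Delta\|^2\le\tfrac2\mu\|r\|^2+K'\|\delta\|^2\lesssim\|r\|^2.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

The lower bound holds by the definition of $V_\Sigma^*$. In each case below the upper bound is proved for all sufficiently small structural $c_0$ and $c_1$, so one pair serves both cases.

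\subsection{Case (a): slow target}

\begin{proof}
Here $\alpha=\tau\lambda$, $\beta=\chi\lambda$ and $\lambda\le c_0h\le c_0$. The idea is that the statewise minimisers $u_n$ perform an inexact descent on the value, and that the actor follows them. Let $z_n=\nabla\widehat g_n(u_n)$, and define
\begin{gather*}
X_n=V^{u_n}(\rho)-V_\Sigma^*(\rho),\qquad U_n=\|u_n-u_\star\|_{d_\star}^2+\He(\rho_n,d_\star)^2,\qquad T_n=|w^n-w_*^n|^2,\\
Z_n=\|z_n\|_{d_n}^2,\qquad W_n=\|v_n\|_{d_n}^2,\qquad B_n=W_n+T_n+\ec^2,\qquad Y_n=Z_n+B_n+U_n+F_n.
\end{gather*}
Every function to which we apply \eqref{eq:change} is bounded by a structural constant. Since $|u_n-m_n|\le|v_n|+\sqrt{T_n}$ pointwise,
\begin{equation}\label{eq:um}
\|u_n-m_n\|_{d_n}^2\le2B_n.
\end{equation}

\emph{Step 1: descent along $u_n$.}
We have $G_{n+1}=(1-\alpha)G_n+\alpha\widehat g_n$. Hence $\nabla G_{n+1}(u_n)=\tau\lambda z_n$, whereas $\nabla G_{n+1}(u_{n+1})=0$. At each state, therefore, $u_{n+1}-u_n=-\tau\lambda\Gamma^{-1}z_n$, where $\Gamma$ is the average of $\nabla^2G_{n+1}$ along the segment from $u_n$ to $u_{n+1}$. As $\mu I\preceq\Gamma\preceq\tau LI$,
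\begin{equation}\label{eq:ustep}
|u_{n+1}-u_n|\le\frac{\tau\lambda}\mu|z_n|,\qquad\langle z_n,u_{n+1}-u_n\rangle\le-\frac\lambda L|z_n|^2.
\end{equation}
Let $\xi_n=\nabla g^{u_n}(u_n)-z_n$. By \eqref{eq:score}, Assumption~\ref{as:oracle} and Jensen's inequality,
\[
|\xi_n|^2\le2\sigma^{-2}\Big(\ec^2+\gamma P_{u_n}\big((V^{u_n}-V^{m_n})^2\big)\Big).
\]
So \eqref{eq:res}, Lemma~\ref{lem:compare}(i),(ii) and \eqref{eq:um} give $\|\xi_n\|_{d^{u_n}}^2\lesssim B_n$. For small $c_0$, smoothness of $g^{u_n}$, \eqref{eq:ustep} and Young's inequality give
\begin{equation}\label{eq:pointdesc}
g^{u_n}(u_{n+1})-g^{u_n}(u_n)\le-\frac\lambda L|z_n|^2+C\lambda|\xi_n||z_n|+C\lambda^2|z_n|^2\le-\frac\lambda{2L}|z_n|^2+C\lambda|\xi_n|^2.
\end{equation}
By Lemma~\ref{lem:compare}(i), \eqref{eq:um} and \eqref{eq:ustep}, both $\He(d_n,d^{u_n})^2$ and $\He(d_n,d^{u_{n+1}})^2$ are at most $C(B_n+\lambda^2Z_n)$. Hence \eqref{eq:change} yields
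\[
\|z_n\|_{d^{u_{n+1}}}^2\ge\tfrac12Z_n-C(B_n+\lambda^2Z_n),\qquad\|\xi_n\|_{d^{u_{n+1}}}^2\lesssim B_n+\lambda^2Z_n.
\]
Integrate \eqref{eq:pointdesc} against $d^{u_{n+1}}$ and apply \eqref{eq:pdint}. For small $c_0$ we obtain
\begin{equation}\label{eq:X}
X_{n+1}-X_n\le-\frac\lambda{8L}Z_n+C\lambda B_n.
\end{equation}

\emph{Step 2: distance to the optimum.}
Apply Theorem~\ref{thm:PL} with $u=m_n$ and $Q=\widehat Q^n$. Since $|\nabla\widehat g_n(m_n)|\le|z_n|+\tau L|u_n-m_n|$, it gives $\|m_n-u_\star\|_{d_n}^2\lesssim Z_n+B_n$. The same bound then holds for $\He(d_n,d_\star)^2$ by Lemma~\ref{lem:compare}(i), and for $\|u_n-u_\star\|_{d_n}^2$ by \eqref{eq:um}. Changing measure by \eqref{eq:change} and using Lemma~\ref{lem:compare}(iii), we get
\begin{equation}\label{eq:dom}
X_n+\|u_n-u_\star\|_{d_\star}^2+\|z_n\|_{d_\star}^2+\He(d_n,d_\star)^2\lesssim Z_n+B_n.
\end{equation}
By \eqref{eq:ustep} and convexity of $\He^2$,
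\begin{align*}
\|u_{n+1}-u_\star\|_{d_\star}^2&\le(1+\lambda)\|u_n-u_\star\|_{d_\star}^2+C\lambda\|z_n\|_{d_\star}^2,\\
\He(\rho_{n+1},d_\star)^2&\le(1-\chi\lambda)\He(\rho_n,d_\star)^2+\chi\lambda\He(d_n,d_\star)^2.
\end{align*}
Write $1+\lambda=(1-\chi\lambda)+(1+\chi)\lambda$, add the two lines and use \eqref{eq:dom}. This gives
\begin{equation}\label{eq:U}
U_{n+1}-U_n\le-\chi\lambda U_n+C\lambda(Z_n+B_n).
\end{equation}
Also $\|z_n\|_{\rho_n}^2\lesssim\|z_n\|_{d_\star}^2+U_n$ by \eqref{eq:change}. Since $\rho_{n+1}\le\rho_n+d_n$, it follows that
\begin{equation}\label{eq:replaynorm}
\|z_n\|_{\rho_{n+1}}^2+\|v_n\|_{\rho_{n+1}}^2\lesssim Y_n.
\end{equation}

\emph{Step 3: tracking.}
The first-order conditions for $w_*^n$ and $w_*^{n+1}$ on $\ball$, together with strong convexity of $J_{n+1}$, give
\[
\kappa|w_*^{n+1}-w_*^n|\le|\nabla J_{n+1}(w_*^n)-\nabla J_n(w_*^n)|.
\]
With $y=x^\top w_*^n$, we have
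\[
\tau(\nabla J_{n+1}-\nabla J_n)(w_*^n)=\alpha\int x\big(\nabla\widehat g_n(y)-\nabla G_n(y)\big)d\rho_{n+1}+\beta\int x\nabla G_n(y)\,(d_n-\rho_n)(ds).
\]
Here $|\nabla G_n(y)|\le\tau L|v_n|$ and $|\nabla\widehat g_n(y)|\le|z_n|+\tau L|v_n|$. So \eqref{eq:replaynorm} and $W_n+F_n\le Y_n$ give
\begin{equation}\label{eq:drift}
|w_*^{n+1}-w_*^n|^2\lesssim\lambda^2Y_n.
\end{equation}
By \eqref{eq:contract} and \eqref{eq:elem},
\begin{equation}\label{eq:T}
T_{n+1}-T_n\le-h\kappa T_n+C\frac{\lambda^2}hY_n.
\end{equation}

\emph{Step 4: the on-policy misfit.}
The error $\emn^n$ controls $v_n$ under $\rho_n$, whereas $W_n$ measures it under $d_n$. We pass between them by telescoping, which avoids a factor $1/\beta$. By \eqref{eq:ustep}, \eqref{eq:replaynorm} and \eqref{eq:drift}, $\|v_{n+1}-v_n\|_{\rho_{n+1}}\lesssim\lambda\sqrt{Y_n}$. Therefore
\[
(1-\chi\lambda)F_n+\chi\lambda W_n=\|v_n\|_{\rho_{n+1}}^2\le\big(\sqrt{F_{n+1}}+C\lambda\sqrt{Y_n}\big)^2,
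\]
and so
\begin{equation}\label{eq:Frec}
F_n-F_{n+1}\le-\chi\lambda W_n+\chi\lambda F_n+C\lambda\sqrt{F_{n+1}Y_n}+C\lambda^2Y_n.
\end{equation}

\emph{Step 5: a Lyapunov function.}
Let $C_1$ be one constant valid in \eqref{eq:X}, \eqref{eq:U}, \eqref{eq:T} and \eqref{eq:Frec}. It remains valid when $c_0$ is decreased. Set
\[
k_1=\frac1{16LC_1},\qquad k_2=\frac{C_1(1+k_1)+1}\chi,\qquad\mathcal L_n=X_n+k_1U_n+T_n-k_2F_n.
\]
Take $c_0\le\kappa/(k_2\chi)$, so that $h\kappa\ge k_2\chi\lambda$. Adding the four inequalities with weights $1,k_1,1,k_2$ gives
\begin{align*}
\mathcal L_{n+1}-\mathcal L_n\le{}&-\lambda\Big(\frac{Z_n}{16L}+W_n+T_n+k_1\chi U_n\Big)+C\lambda(\ec^2+F_n)\\
&+k_2C_1\lambda\sqrt{F_{n+1}Y_n}+(1+k_2)C_1c_0\lambda Y_n.
\end{align*}
Let $c_2=\min\{1/(16L),k_1\chi\}$. The first bracket is at least $c_2(Y_n-\ec^2-F_n)$. Decrease $c_0$ until $(1+k_2)C_1c_0\le c_2/4$, and use $k_2C_1\sqrt{F_{n+1}Y_n}\le\frac{c_2}4Y_n+CF_{n+1}$. Then
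\[
\mathcal L_{n+1}-\mathcal L_n\le-\tfrac12c_2\lambda Y_n+C\lambda(\ec^2+F_n+F_{n+1}).
\]
By \eqref{eq:dom}, $\mathcal L_n\le C_2Y_n$ for a structural $C_2$. For $c_1\le c_2/(2C_2)$ and $\eta=c_1\lambda$, we deduce from \eqref{eq:F} that
\[
\mathcal L_{n+1}\le(1-\eta)\mathcal L_n+C\eta\big(\ec^2+\emn^n+\emn^{n+1}\big).
\]
This holds whatever the sign of $\mathcal L_n$. Iterate it, and use $\mathcal L_0\le C$, $X_N\ge0$ and \eqref{eq:F}:
\begin{equation}\label{eq:final}
k_1U_N+T_N+F_N\le\mathcal L_N+(k_2+1)F_N\lesssim e^{-\eta N}+\ec^2+\emn(N).
\end{equation}
Finally, \eqref{eq:change} gives $\|v_N\|_{d_\star}^2\lesssim F_N+U_N$. By Lemma~\ref{lem:compare}(iii),
\[
V^{m_N}(\rho)-V_\Sigma^*(\rho)\lesssim\|m_N-u_\star\|_{d_\star}^2\lesssim T_N+\|v_N\|_{d_\star}^2+\|u_N-u_\star\|_{d_\star}^2\lesssim T_N+F_N+U_N.
\]
With \eqref{eq:final}, this proves case (a).
\end{proof}

\subsection{Case (b): slow actor}

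In this regime the value of the actor itself decreases, up to the lag of the target and of the replay law. Put
\begin{gather*}
\mathcal V_n=V^{m_n}(\rho),\qquad q_n=\big(|\overline Q^{n+1}-Q^{m_n}|_\infty-\ec\big)_+,\\
\ell_n=q_n+\He(\rho_{n+1},d_n),\qquad E_n=|w^n-w_*^{n+1}|^2+\ell_n^2.
\end{gather*}

\begin{lemma}\label{lem:slow}
Let Assumptions~\ref{as:oracle}--\ref{as:curv} hold, and let $c_3=\min\{1,\tau\kappa^2/8\}$. There are structural $c_0$ and $C$ such that the following holds for either target when $h\le c_0\lambda$. Let $\mathcal V_*$ be $V_\Sigma^*(\rho)$ or $V_\tau^*(\rho)$. Suppose that, for some numbers $C'\ge1$ and $b_n\ge0$,
\begin{equation}\label{eq:hyp}
\mathcal V_n-\mathcal V_*\le C'(E_n+\ec^2)+b_{n+1}\qquad\text{for all }n\ge0.
\end{equation}
Then for $0<c_1\le c_3/(C'+1)$ and $\eta=c_1h$,
\[
\mathcal V_N-\mathcal V_*\le Ce^{-\eta N}+\frac C{c_1}\ec^2+\eta\sum_{k=1}^N(1-\eta)^{N-k}b_k.
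\]
Both $c_0^{-1}$ and $C$ are polynomially bounded as in Theorem~\ref{thm:explicit}.
\end{lemma}

\begin{proof}
Let $\Delta_n=|w^{n+1}-w^n|$ and $\zeta=\frac12\min\{\tau,\chi\}\lambda$, so that $\zeta\le\frac12\min\{\alpha,\beta\}$. By Lemma~\ref{lem:compare},
\[
|Q^{m_{n+1}}-Q^{m_n}|_\infty+\He(d_n,d_{n+1})\lesssim\Delta_n.
\]
We have $\overline Q^{n+2}-Q^{m_{n+1}}=(1-\alpha)(\overline Q^{n+1}-Q^{m_{n+1}})+\alpha(\widehat Q^{n+1}-Q^{m_{n+1}})$, so $q_{n+1}\le(1-\alpha)(q_n+C\Delta_n)$. Convexity of $\He^2$ gives $\He(\rho_{n+2},d_{n+1})\le\sqrt{1-\beta}\,\He(\rho_{n+1},d_{n+1})$. Thus $\ell_{n+1}\le(1-\zeta)(\ell_n+C\Delta_n)$, and \eqref{eq:elem} gives
\begin{equation}\label{eq:lag}
\ell_{n+1}^2\le(1-\zeta)\ell_n^2+C\Delta_n^2/\zeta.
\end{equation}

Let $\phi=g^{m_n}(m_{n+1})-g^{m_n}(m_n)$. By \eqref{eq:pdint}, $(1-\gamma)(\mathcal V_{n+1}-\mathcal V_n)=\int\phi\,d_{n+1}(ds)$. Since $|\phi|_\infty\lesssim\Delta_n$, replacing $d_{n+1}$ by $\rho_{n+1}$ changes this integral by at most $C\Delta_n(\ell_n+\Delta_n)$. By \eqref{eq:score}, $\phi$ differs from $G_{n+1}(m_{n+1})-G_{n+1}(m_n)$ by at most $\sigma^{-1}(\ec+\ell_n)\Delta_n$.

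The projection satisfies $\langle\nabla J_{n+1}(w^n),w^{n+1}-w^n\rangle\le-\Delta_n^2/h$. Using \eqref{eq:KLG}, $L$-smoothness and $hL<1$, we get
\[
\int\big(G_{n+1}(m_{n+1})-G_{n+1}(m_n)\big)d\rho_{n+1}=\tau\big(J_{n+1}(w^{n+1})-J_{n+1}(w^n)\big)\le-\frac\tau{2h}\Delta_n^2.
\]
Hence $\mathcal V_{n+1}-\mathcal V_n\le-\frac\tau{2h}\Delta_n^2+C\Delta_n(\Delta_n+\ell_n+\ec)$.

Put $\mathcal L_n=\mathcal V_n-\mathcal V_*+\ell_n^2$. Young's inequality and \eqref{eq:lag} give
\[
\mathcal L_{n+1}-\mathcal L_n\le-\Big(\frac\tau{4h}-\frac C\zeta\Big)\Delta_n^2-(\zeta-Ch)\ell_n^2+Ch\ec^2.
\]
For small $c_0$ the two brackets are at least $\tau/(8h)$ and $h$ respectively. By \eqref{eq:contract}, $\Delta_n\ge h\kappa|w^n-w_*^{n+1}|$. Therefore
\[
\mathcal L_{n+1}\le\mathcal L_n-c_3hE_n+Ch\ec^2.
\]
By \eqref{eq:hyp}, $\eta\mathcal L_n\le c_3h(E_n+\ec^2)+\eta b_{n+1}$. So $\mathcal L_{n+1}\le(1-\eta)\mathcal L_n+\eta b_{n+1}+Ch\ec^2$, and the bound follows on iterating from $\mathcal L_0\le C$. The argument used neither $\mu$ nor Theorem~\ref{thm:PL}, so its constants are polynomial.
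\end{proof}

\begin{proof}[Proof of case (b)]
Apply Theorem~\ref{thm:PL} with $u=m_n$ and $Q=\overline Q^{n+1}$. We have $|Q-Q^u|_\infty\le\ec+\ell_n$. Since $\nabla G_{n+1}(u_{n+1})=0$, we also have
\[
|\nabla G_{n+1}(m_n)|\le\tau L\big(|v_{n+1}|+|w^n-w_*^{n+1}|\big).
\]
By \eqref{eq:change} and \eqref{eq:F}, $\|v_{n+1}\|_{d_n}^2\lesssim\emn^{n+1}+\ell_n^2$. Hence \eqref{eq:hyp} holds with $\mathcal V_*=V_\Sigma^*(\rho)$, a structural $C'$, and $b_k=C'\emn^k$. Lemma~\ref{lem:slow} completes the proof, because $\eta\sum_{k=1}^N(1-\eta)^{N-k}\emn^k\le\emn(N)$.
\end{proof}

\section{Proof of Theorem \ref{thm:explicit}}\label{app:explicit}

\begin{proof}
We verify \eqref{eq:hyp} with $\mathcal V_*=V_\tau^*(\rho)$. Both $\pi_{w^n}$ and $\pi^*$ have bounded entropy, so the derivation of \eqref{eq:pdint} applies to this pair (see also \citealp[Appendix~B]{ZV}). It gives $(1-\gamma)(\mathcal V_n-\mathcal V_*)=\int I(s)\,d_\rho^{\pi^*}(ds)$, where, suppressing $s$,
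\[
I=\int_AQ^{m_n}\,d(\pi_{w^n}-\pi^*)+\tau\KL(\pi_{w^n}|\Lambda)-\tau\KL(\pi^*|\Lambda).
\]
Fix $s$. Let $k(m)=\KL(\nu_m|\pi^{n+1})$, $k^*=\KL(\pi^*|\pi^{n+1})$ and $\epsilon=\ec+\ell_n$. By \eqref{eq:target} and Pinsker's inequality,
\begin{align*}
I&=\tau k(m_n)-\tau k^*+\int_A(Q^{m_n}-\overline Q^{n+1})\,d(\pi_{w^n}-\pi^*)\\
&\le\tau k(m_n)+\epsilon\sqrt{2k(m_n)}+\epsilon\sqrt{2k^*}-\tau k^*
\le\tau\Big(\sqrt{k(m_n)}+\frac\epsilon{\sqrt2\,\tau}\Big)^2.
\end{align*}
The last step uses $\epsilon\sqrt{2k^*}-\tau k^*\le\epsilon^2/(2\tau)$.

The function $k$ is non-negative and $L$-smooth on $\R^M$, so $|\nabla k|^2\le2Lk$. With $y=x^\top w_*^{n+1}$, Taylor's formula then gives
\[
\sqrt{k(m_n)}\le\sqrt{k(y)}+\sqrt{L/2}\,|w^n-w_*^{n+1}|.
\]
Consequently
\[
I\le(1+t)\tau k(y)+(1+t^{-1})\Big(\tau L|w^n-w_*^{n+1}|^2+\frac{\epsilon^2}\tau\Big).
\]
Since $\log(d\pi^{n+1}/d\Lambda)\ge-2\Qm/\tau$, we have $k(y)\le M_J$. By \eqref{eq:conc} and $\rho_{n+1}\ge(1-\gamma)\rho$,
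\[
\int k(y)\,d_\rho^{\pi^*}(ds)\le A_2\Big(M_J\int k(y)\,d\rho\Big)^{\frac12}\le A_2\Big(\frac{M_J\,\ea^{n+1}}{1-\gamma}\Big)^{\frac12}.
\]
So \eqref{eq:hyp} holds with
\[
C'=\frac{(1+t^{-1})(\tau L+2/\tau)}{1-\gamma},\qquad b_n=\frac{(1+t)A_2\tau\sqrt{M_J}}{(1-\gamma)^{3/2}}(\ea^n)^{\frac12}.
\]
Apply Lemma~\ref{lem:slow} with $c_1=c_3/(C'+1)$.
\end{proof}

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

\begin{proof}
In all three examples $M=d=1$, $x\equiv1$ and every state is absorbing. Then $\rho_n=\rho$, and $Q^u-c$ does not depend on $a$. Let $\theta_0=0$ and $\theta_n=1-(1-\alpha)^n$ for $n\ge1$.

For (i) and (ii), take $\mathrm R=1$ and $\RQ=\tau$. Define $f_y(m)=y\int a\,\nu_m(da)+\tau\psi(m)$. Since $\mathcal T(ya)=-2ya$, the proof of Lemma~\ref{lem:convex} shows that, for $|y|\le\tau/2$, $f_y$ is strictly convex, $3\tau$-smooth, and uniformly strongly convex on $[-1,1]$. Let $\mathsf m(y)$ be its minimiser. We have $\mathsf m(0)=0$ and $\int a\,d\nu_m=\psi'(m)/2$, so the implicit function theorem gives $\mathsf m'(0)=-1/(2\tau)$. Fix $y_0\in(0,\tau/2]$ such that
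\[
-1/\tau\le\mathsf m'\le-1/(4\tau)\qquad\text{on }[-y_0,y_0].
\]
In particular $|\mathsf m|\le\frac12$ on this interval.

Let $S=\{-1,1\}$ with $\rho$ uniform. For $k,b,\varepsilon\in[0,y_0/3]$, take $c(s,a)=(k+sb)a$ and $\widehat Q^n=Q^{m_n}+\varepsilon a$. The three assumptions hold with structural parameters independent of $k,b,\varepsilon$. Up to terms independent of $m$ and $w$,
\[
G_n(s,\cdot)=f_{\theta_n(k+\varepsilon+sb)},\qquad \tau J_n=f_{\theta_n(k+\varepsilon)}.
\]
So $w_*^n=\mathsf m(\theta_n(k+\varepsilon))$ and $|v_n|\le b/\tau$. Smoothness then gives $\emn^n\le Cb^2$. Also $(1-\gamma)V^u(s)=f_{k+sb}(u(s))$, so strong convexity gives
\begin{equation}\label{eq:lower}
\mathrm{gap}_N\ge C^{-1}\sum_{s=\pm1}|w^N-\mathsf m(k+sb)|^2.
\end{equation}

(i) Take $k=0$. Then $w_*^n\to\mathsf m(\varepsilon)$, and \eqref{eq:contract} gives $w^n\to\mathsf m(\varepsilon)$. The limit of the sum in \eqref{eq:lower} is at least $(4\tau)^{-2}\sum_s(\varepsilon-sb)^2=(\varepsilon^2+b^2)/(8\tau^2)$.

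(ii) Take $b=\varepsilon=0$, $k=y_0/3$ and $w^0=0$. Then $w_*^n$ decreases from $0$ to $\mathsf m(k)$. Since $J_{n+1}'(w_*^{n+1})=0$, the unprojected update equals $(1-h\Gamma)w^n+h\Gamma w_*^{n+1}$ for some $\Gamma\in[0,L]$. By induction $w_*^n\le w^n\le0$, and the projection is never active. It follows that
\[
w^n-\mathsf m(k)\ge w_*^n-\mathsf m(k)\ge\frac k{4\tau}(1-\tau\lambda)^n,\qquad
w^{n+1}-\mathsf m(k)\ge(1-hL)\big(w^n-\mathsf m(k)\big).
\]
Now use \eqref{eq:lower}.

(iii) Take one state, the cost $c(a)=\frac14\RQ(1-a^2)^2$ and an exact critic. Then $\mathcal Tc=-\RQ(1-a^2)(1-5a^2)$, which has absolute value at most $\RQ$. Choose $\sigma$ so small that
\[
g[c]''(0)=\int(2\tau+\mathcal Tc(a))(1-a^2)\,\nu_0(da)<0.
\]
This is possible because the integral tends to $2\tau-\RQ<0$ as $\sigma\to0$. Thus the mean $0$ is not optimal. Choose $\mathrm R$ so large that $\ball$ contains $\{\psi\le\psi(0)+\RQ/(4\tau)\}$. This set contains the minimisers of $g[\theta c]$ for every $\theta\in[0,1]$, so $\emn^n=0$. Every $J_n$ is even, and therefore the iterates started at $w^0=0$ remain there.
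\end{proof}

\section{Auxiliary results}\label{app:aux}

\subsection{Proof of Lemma \ref{lem:errors}}

\begin{proof}
(i) Non-negativity is immediate. For the upper bound it suffices to bound $\KL(\nu_m|\pi^n(\cdot|s))$ below, uniformly in $m,n,s$. Suppose that the first coordinate of $m$ is non-positive; the other case is symmetric. For $t>0$ let $E=\{a_1>\tanh t\}$. Then
\[
\nu_m(E)\le e^{-t^2/(2\sigma_1^2)},\qquad\pi^n(E|s)\ge e^{-2\Qm/\tau}\Lambda(E)\ge p:=\tfrac12e^{-2t-2\Qm/\tau}.
\]
Choose a structural $t$ for which the first bound is at most $p/2$. Pinsker's inequality gives the claim with $c_\star=p^2/2$.

(ii) Fix $n$, $s$, $i$ and all coordinates of $a$ other than $a_i$. Let $\phi(a_i)=(1-a_i^2)\partial_{a_i}\overline Q^n(s,a)$. Then $|\phi'|=|(\mathcal T\overline Q^n)_{ii}|\le2\tau$, so $\phi$ has limits at $\pm1$. A non-zero limit would make $\overline Q^n$ diverge logarithmically, so both limits vanish. Hence $|\phi|\le2\tau(1-|a_i|)$.

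For $a\sim\nu_{u_n(s)}$, the condition $\partial_{m_i}G_n(s,u_n(s))=0$ reads $\E\phi+2\tau\E a_i=0$. Thus $|\E a_i|\le1-\E|a_i|\le1-|\E a_i|$, which means $|\E a_i|\le\frac12$. The map $y\mapsto\E\tanh(y+\sigma_i\mathsf Z_i)$ is odd and increasing, and its value at $1$ is at least $\tanh1-\frac14>\frac12$. So every coordinate of $u_n(s)$ lies in $[-1,1]$. The vector $w=(u_n(s))_{s\in S}$ therefore belongs to $\ball$, and it attains the infimum at every state.
\end{proof}

\subsection{Proof of Corollary \ref{cor}}

\begin{proof}
Average the bound of Theorem~\ref{thm:main} over the indices $\lfloor N/2\rfloor\le r<N$, of which there are at least $N/2$. For these $r$ we have $e^{-\eta r}\le e^{1/2}e^{-\eta N/2}$. Summing the geometric weights gives $\sum_{r<N}\emn(r)\le2\sum_{k<N}\emn^k$. This proves the inequality. For the last statement, $\lambda\le c_0h$ holds once $N^{4/5}\ge\vartheta/(2c_0h)$, and then $\eta=c_1\lambda$.
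\end{proof}

\end{document}
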